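# An exactly unbiased weighted Gaussian score for covariance modeling of discrete data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Popovic, Hui and Warton showed that an importance sampling approximation to the score of a Gaussian copula with discrete margins is a weighted sum of Gaussian scores. Their approximation is biased. We give new weights that remove the bias exactly, for all margins, dimensions and nonsingular covariance matrices. The weights are nonnegative and continuous in the parameters, and on average $K+1$ are nonzero per observation, for any chosen $K>0$. The weighted score is the gradient of an unbiased simulated log likelihood, which no Gaussian fitting step can decrease. With suitably rescaled residuals it is evaluated exactly in finite expected time, although that time can be exponential in the dimension $d$. For known nondegenerate margins, eigenvalues bounded above and below, and a model of metric dimension $p$, the global maximizer has Frobenius error of order $\sqrt{p/N}$ with $K=1$, provided that the sample size satisfies $N\gtrsim p\ln d$. Given pilot estimates with Frobenius error at most a small multiple of $1/\ln N$, this rate needs only $O(\ln N)$ residuals per observation, each generated in polynomial time. The original weighted score can require exponentially many residuals in $d$.

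Keywords: Factor analysis, Gaussian copula, graphical model, Poisson process, simulated likelihood, unbiased score.

## 1. Introduction

Graphical models and factor analysis describe the dependence among many responses, and fast algorithms exist for fitting them to Gaussian data. A Gaussian copula extends these models to counts, binary responses and ordinal responses. The likelihood of each observation then becomes a Gaussian integral over a rectangle, which usually has to be simulated.

Popovic, Hui and Warton [23] approximated this integral with $M$ sets of Dunn–Smyth residuals [7]. Their Theorem 1 states that the score of the approximation is a weighted sum of Gaussian scores. The residuals are drawn once and the weights are nonnegative, so a Gaussian algorithm can be applied repeatedly to the reweighted residuals. However, the logarithm of an importance sampling average is biased. In regular problems the bias is of order $1/M$, and $M$ must grow faster than $\sqrt N$ for it to be negligible [14]. The consistency argument in [23] concerns the exact integral and does not cover this error.

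Existing remedies each give up part of this structure. The simulated scores of Hajivassiliou and McFadden [11] are either unbiased and discontinuous in the parameters, or continuous and biased. Lee et al. [15] and Frazier et al. [9] avoid solving discontinuous equations by using fresh conditional draws in a stochastic gradient method. The theory in [15] is local and fixes the parameter dimension, while that in [9] uses a concavity assumption. Exact conditional draws can be obtained by rejection sampling, for example with the method of [4]. Randomized telescoping sums [2, 18] give smooth unbiased log likelihoods, but their weights can be negative, so the matrix passed to a Gaussian algorithm need not be positive semidefinite. Iterated resampling [5] keeps the weights nonnegative and reduces the bias without removing it.

In this article we construct a weighted Gaussian score that is unbiased, continuous, nonnegatively weighted and finitely supported, and that is also the gradient of an unbiased simulated log likelihood. To our knowledge, no earlier simulated score has all these properties. We find the exact distribution of its Monte Carlo error and derive error bounds whose constants do not depend on the dimension. High-dimensional rates for latent correlations are known for pairwise estimators [8]. Our bounds concern the simulated full likelihood.

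The closest idea is the Gumbel process, or Poisson functional representation [17, 19]. There, the largest of a sequence of randomly perturbed log weights yields an exact draw and an unbiased log normalizing constant; see also [12]. That draw jumps as the parameters change. The same Poisson invariance underlies Ruelle's weights [3], which are smooth but have infinite support. We combine this invariance with projection onto the simplex, known in machine learning as sparsemax [20], to obtain continuity and finite support together.

Section 2 gives the construction, the main theorem and its statistical and computational consequences. Section 3 treats graphical models and factor analysis, and Section 4 discusses limitations. Proofs not given in the text are in Appendix A.

## 2. Model formulation and estimation

### 2.1. Notation

We write $\Phi$ for the standard normal distribution function and $\phi_d(\cdot;R)$ for the $\mathcal N(0,R)$ density on $\mathbb R^d$. There are $N$ observations $y_i$ of dimension $d$. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|$ is the Euclidean or operator norm. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. We put $u_+=\max(u,0)$, and $R\preceq S$ means that $S-R$ is positive semidefinite.

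### 2.2. Model formulation

Let $F_{ij}$ be the distribution function of $y_{ij}$, which may depend on covariates. Under a Gaussian copula with correlation matrix $R$, observation $i$ has likelihood

$$L_i(R)=\int_{B_i}\phi_d(z;R)\,dz,\qquad B_i=\prod_{j=1}^d\big(\Phi^{-1}\{F_{ij}(y_{ij}^-)\},\ \Phi^{-1}\{F_{ij}(y_{ij})\}\big].$$

We use this formula for every positive definite $R$, and write $\ell_i=\ln L_i$ and $\ell=\sum_i\ell_i$. Given $y_i$, the latent Gaussian vector has density

$$\pi_i(z;R)=\phi_d(z;R)\,\mathbf 1_{z\in B_i}/L_i(R).$$

In Lemma 1 and Theorem 1 the $B_i$ are arbitrary fixed rectangles of positive volume, and probabilities refer to the simulation alone. The margins may therefore be estimated or misspecified.

### 2.3. Estimation

We first define the Gaussian score, the residuals and the weights.

**Definition 1** (Gaussian score). For a differentiable covariance model $\theta\mapsto R_\theta$, the Gaussian score is $s_\theta(z)=\partial\ln\phi_d(z;R_\theta)/\partial\theta$. Differentiation under the integral gives Fisher's identity,

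$$\frac{\partial}{\partial\theta}\ell_i(R_\theta)=\int s_\theta(z)\,\pi_i(z;R_\theta)\,dz. \tag{1}$$

**Definition 2** (Residuals). Choose a positive definite matrix $S_i$. The residuals $\zeta_i^1,\zeta_i^2,\ldots$ are independent draws from $\pi_i(\cdot;S_i)$. Independently of them, let $\Gamma_{i1}<\Gamma_{i2}<\cdots$ be the arrival times of a unit rate Poisson process. Different observations are simulated independently.

The choice $S_i=I$ gives Dunn–Smyth residuals. For any diagonal $S_i$, the coordinates of a residual are independent and can be drawn by inversion.

**Definition 3** (Thresholded weights). Fix $K>0$ and put

$$u_{ik}(R)=\ln\frac{\phi_d(\zeta_i^k;R)}{\pi_i(\zeta_i^k;S_i)}-\ln\Gamma_{ik},\qquad w_{ik}(R)=\frac{\{u_{ik}(R)-t_i(R)\}_+}{K}, \tag{2}$$

where $t_i(R)$ is the unique number for which $\sum_kw_{ik}(R)=1$. The simulated log likelihood is $\hat\ell=\sum_i\hat\ell_i$, with

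$$\hat\ell_i(R)=t_i(R)+\frac K2\sum_kw_{ik}(R)^2-b_K. \tag{3}$$

To define the constant $b_K$, let $n-1$ be Poisson with mean $K$, and let $G$ given $n$ be $\mathrm{Gamma}(n,1)$. Then

$$b_K=\frac{Kv_K}{2}-\mathrm E\ln G,\qquad v_K=\frac{2(K-1+e^{-K})}{K^2}\le\min\Big(1,\frac2K\Big).$$

The normalizing constant of $\pi_i(\cdot;S_i)$ shifts all the $u_{ik}$ by one amount that does not depend on $R$. It is not needed to compute the weights or to maximize $\hat\ell$.

The following lemma shows that these quantities are well defined and gives their distribution.

**Lemma 1.** *For each $i$ the following statements hold.*

*(i) Almost surely, for every compact set $\mathcal K$ of positive definite matrices and every real $u$, only finitely many $k$ satisfy $\sup_{R\in\mathcal K}u_{ik}(R)>u$. The distribution of the random function $\hat\ell_i$ does not depend on $S_i$.*

*(ii) Fix $R$ and list the residuals with positive weight in random order. Their number $n$ is one plus a Poisson variable with mean $K$. Given $n$, these residuals are independent draws from $\pi_i(\cdot;R)$, their weights are uniform on the simplex, and $G=L_i(R)e^{-t_i(R)}$ is $\mathrm{Gamma}(n,1)$. The residuals, the weight vector and $G$ are independent given $n$.*

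*(iii) We have $\mathrm E\sum_kw_{ik}^2=v_K$ and $\mathrm E(K\sum_kw_{ik}^2)^j\le(j+1)!$ for all integers $j\ge1$. If $K\ge1$, then $\mathrm E\exp\{c|\hat\ell_i(R)-\ell_i(R)|\}\le2$ for an absolute constant $c>0$.*

The proof is in Appendix A.1. We can now state the main result.

**Theorem 1.** *Let $d$, the rectangles $B_i$, the positive definite matrices $S_i$ and $K>0$ be arbitrary.*

*(a) Almost surely, the weights are continuous in $R$ and $\hat\ell$ is continuously differentiable on the positive definite cone. For all $\theta$,*

$$\frac{\partial}{\partial\theta}\hat\ell(R_\theta)=\sum_{i=1}^N\sum_kw_{ik}(R_\theta)\,\frac{\partial}{\partial\theta}\ln\phi_d(\zeta_i^k;R_\theta), \tag{4}$$

*and the sum has finitely many nonzero terms.*

*(b) For every $\theta$,*

$$\mathrm E\,\hat\ell(R_\theta)=\ell(R_\theta),\qquad \mathrm E\,\frac{\partial\hat\ell(R_\theta)}{\partial\theta}=\frac{\partial\ell(R_\theta)}{\partial\theta},\qquad \mathrm{var}\,\frac{\partial\hat\ell(R_\theta)}{\partial\theta}=v_K\sum_{i=1}^N\mathrm{var}_{\pi_i(\cdot;R_\theta)}(s_\theta).$$

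*The errors $\hat\ell_i(R_\theta)-\ell_i(R_\theta)$ are independent over $i$, with a common distribution that depends only on $K$.*

*(c) Almost surely, for all positive definite $R$ and $R'$,*

$$\hat\ell(R')-\hat\ell(R)\ge\sum_{i=1}^N\sum_kw_{ik}(R)\big\{\ln\phi_d(\zeta_i^k;R')-\ln\phi_d(\zeta_i^k;R)\big\}. \tag{5}$$

*(d) Suppose that a bound $\phi_d(z;R)\le c_i\phi_d(z;S_i)$ on $B_i$ is known. Then the weights $w_{ik}(R)$ can be computed exactly from an expected number of residuals at most $(K+1)c_iL_i(S_i)/L_i(R)$. If $R\preceq S_i$, one may take $c_i=(\det S_i/\det R)^{1/2}$.*

*Proof.* We suppress the index $i$. For any finitely supported probability vector $\omega$,

$$\sum_k\Big(\omega_ku_k-\frac K2\omega_k^2\Big)=t+\sum_k\Big\{\omega_k(u_k-t)-\frac K2\omega_k^2\Big\}\le t+\frac1{2K}\sum_k(u_k-t)_+^2,$$

with equality exactly when $\omega=w$. Hence

$$\hat\ell_i(R)+b_K=\max_\omega\sum_k\Big\{\omega_ku_k(R)-\frac K2\omega_k^2\Big\}. \tag{6}$$

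Using $\omega=w(R)$ in the maximum at $R'$ proves (c).

Since $t(R)\ge u_1(R)-K$, the threshold is bounded below on each compact set. By Lemma 1(i), one finite set of indices carries all the weights on that set. On these indices $w$ is the Euclidean projection of $u/K$ onto the simplex, so it is continuous in $u$. The maximum in (6) is a convex function of $u$ whose only subgradient is $w$. It is therefore continuously differentiable with gradient $w$, and the chain rule gives (a).

By (3) and Lemma 1(ii),

$$\hat\ell_i(R)-\ell_i(R)=-\ln G+\frac K2\sum_kw_k^2-b_K. \tag{7}$$

The distribution of the right side depends only on $K$, and its mean is zero. Given the weights, the inner sum in (4) is a weighted average of independent copies of $s_\theta(Z)$, with $Z\sim\pi_i(\cdot;R_\theta)$. Its mean is given by (1), and its variance is $\sum_kw_k^2$ times that of $s_\theta(Z)$. Lemma 1(iii) completes (b).

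For (d), put $\bar u=\ln\{c_iL_i(S_i)\}$, so that $u_k\le\bar u-\ln\Gamma_k$. Let $t^{(m)}$ be the threshold computed from the first $m$ residuals. Stop at the first $m\ge1$ for which

$$\bar u-\ln\Gamma_{m+1}\le t^{(m)}.$$

The constant $L_i(S_i)$ cancels from this rule. No later $u_k$ exceeds $t^{(m)}$, so the weights are exact.

The rule is met no later than $m'=\#\{k:\Gamma_k<e^{\bar u-t}\}$, because the first $m'$ indices carry all the weights. Adding a point to the process cannot lower $t$. The Mecke formula [13, Theorem 4.1] therefore gives

$$\mathrm E\,m'\le\int_0^\infty\Pr(\gamma<e^{\bar u-t})\,d\gamma=\frac{e^{\bar u}\,\mathrm E\,G}{L_i(R)}=\frac{(K+1)c_iL_i(S_i)}{L_i(R)}.$$

Finally, $R\preceq S_i$ implies $R^{-1}\succeq S_i^{-1}$, which gives the stated value of $c_i$. □

If the eigenvalues of $R$ are at most $\kappa$, the choice $S_i=\kappa I$ thus gives an exact procedure that uses only univariate draws. For data generated under $R$, it uses on average at most $(K+1)(\kappa^d/\det R)^{1/2}$ residuals per observation, whatever the value of $N$.

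#### 2.3.1. Algorithm

The iteration of [23] is retained, with the new weights.

**Algorithm 1.** Covariance modeling with an unbiased weighted score

1. Fit the margins and form the rectangles $B_i$. Choose $K$, the $S_i$ and a starting matrix $R^{(0)}$.
2. For $m=0,1,\ldots$, until convergence:
   - (a) Compute the weights $w_{ik}(R^{(m)})$. Store all residuals and arrival times, and extend the sequences only when the stopping rule requires it.
   - (b) Apply the Gaussian covariance modeling algorithm to
     $$\Sigma^{(m)}=\frac1N\sum_{i}\sum_kw_{ik}(R^{(m)})\,\zeta_i^k(\zeta_i^k)^\top$$
     to obtain $R^{(m+1)}$.

The matrix $\Sigma^{(m)}$ is always positive semidefinite. By (5), a step that does not decrease the weighted Gaussian log likelihood does not decrease $\hat\ell$. The same holds after subtracting a common penalty from both.

#### 2.3.2. Comparison to other methods

The cost in Theorem 1(d) is nearly minimal among reweighting schemes that are unbiased for the conditional distribution. Suppose that a scheme reads residuals up to a stopping time $M$ and assigns weights in $[0,1]$. Wald's identity bounds the expected weight of a set $A$ by $\mathrm E(M)\int_A\pi_i(z;S_i)\,dz$. Unbiasedness for every $A$ forces

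$$\mathrm E(M)\ge\sup_{z\in B_i}\pi_i(z;R)/\pi_i(z;S_i).$$

With the smallest valid $c_i$, Theorem 1(d) attains this bound up to the factor $K+1$.

In high dimension the residuals must change as well as the weights. The general obstacle for importance sampling is described in [6]. Here it affects the score itself, for any choice of weights.

**Proposition 1.** *Let $d$ be even, let all margins be Bernoulli with probability $1/2$, and let $R_\rho$ be block diagonal with $2\times2$ correlation blocks of correlation $\rho$. Draw $M$ Dunn–Smyth residuals per observation. For any data, with probability at least $1-NMe^{-cd}$, all nonnegative weights with $\sum_k\omega_{ik}=1$ satisfy*

$$\sum_{i=1}^N\sum_{k=1}^M\omega_{ik}\,s_\rho(\zeta_i^k)\le\frac{\partial\ell(R_\rho)}{\partial\rho}-\frac{Nd}{10}\qquad\text{at }\rho=\tfrac12.$$

*Here $c>0$ is an absolute constant.*

The proof is in Appendix A.2. The proposition applies in particular to the weighted score of [23]. Section 2.3.4 shows how a pilot estimate avoids this obstacle.

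#### 2.3.3. Estimation error and efficiency

Because the log likelihood is unbiased, consistency does not require $K$ to grow. This remains true with estimated margins.

**Corollary 1.** *Fix $d$ and $K$. Suppose that $\ell(R)/N$, computed from the fitted margins, converges in probability to a finite limit for every positive definite $R$. Suppose that the limit has a unique maximizer $R_0$ on a compact set $\mathcal R$ of positive definite matrices. Then every maximizer of $\hat\ell$ on $\mathcal R$ converges in probability to $R_0$.*

*Proof.* By Theorem 1(b) and the law of large numbers, $\hat\ell(R)/N$ has the same limit. By (6), $\hat\ell(R)/N+\frac12\ln\det R$ is convex in $R^{-1}$. Pointwise convergence in probability of convex functions on an open convex set is uniform on compact subsets [22], and the limit is continuous. The conclusion follows. □

For bounds in growing dimension we use the following conditions, with $d\ge2$, $\kappa\ge2$ and $p\ge1$.

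1. The $y_i$ are independent, with known margins and copula correlation matrix $R_0\in\mathcal R$. The model $\mathcal R$ is a compact set of correlation matrices with eigenvalues in $[1/\kappa,\kappa]$.
2. Each $F_{ij}$ takes at least one value in $[1/\kappa,1-1/\kappa]$.
3. For $r\ge N^{-1/2}$ and $0<\eta\le r$, the set $\mathcal R_r=\{R\in\mathcal R:\|R-R_0\|_F\le r\}$ contains a Frobenius $\eta$-net of at most $(3r/\eta)^p$ points.

Condition 3 says that the model has metric dimension at most $p$. It always holds with $p=d(d-1)/2$. From now on, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change between occurrences.

**Theorem 2.** *Assume Conditions 1–3. Let $K\ge1$, $x\ge1$ and $N\ge C(p\ln d+x)$. With probability at least $1-e^{-x}$ over the data and the simulation, every $R\in\mathcal R$ with $\hat\ell(R)\ge\hat\ell(R_0)$ satisfies*

$$\|R-R_0\|_F^2\le C\,\frac{p+x}{N}, \tag{8}$$

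*and every maximizer $\hat R$ of $\hat\ell$ on $\mathcal R$ satisfies*

$$\max_{R\in\mathcal R}\ell(R)-\ell(\hat R)\le C(p+x)\left(\frac1{\sqrt K}+\sqrt{\frac{p+x}N}\right). \tag{9}$$

The proof is in Appendix A.3. By (9), the loss in exact log likelihood is $o_P(p)$ whenever $p\ln d=o(N)$ and $K\to\infty$, however slowly. In fixed dimension, the price of a finite $K$ can be given exactly.

**Corollary 2.** *Fix $d$ and $K\ge1$. Let the pairs of covariates and responses be independent and identically distributed, with Conditions 1 and 2 holding given the covariates. Let $\mathcal R=\{R_\theta\}$, where $\theta$ ranges over a compact set with the true value $\theta_0$ in its interior. Suppose that $\theta\mapsto R_\theta$ is injective and twice continuously differentiable, with injective derivative at $\theta_0$. Then a maximizer $\hat\theta$ of $\hat\ell(R_\theta)$ satisfies*

$$\sqrt N(\hat\theta-\theta_0)\xrightarrow{\ d\ }\mathcal N\big(0,\ \mathcal I^{-1}+v_K\,\mathcal I^{-1}(\mathcal J-\mathcal I)\,\mathcal I^{-1}\big),$$

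*where $\mathcal I$ and $\mathcal J$ are the Fisher information matrices of one discrete observation and of one latent Gaussian vector. The limiting covariance is at most $(1+C/K)\,\mathcal I^{-1}$, with $C$ independent of $d$.*

The proof is in Appendix A.4.

#### 2.3.4. Guidance for the number of residuals

By Lemma 1(i), the matrices $S_i$ affect the cost of computing $\hat\ell$ but not its distribution. We may therefore take $S_i$ to be a pilot estimate. Simulation at a pilot value is a standard device in Monte Carlo likelihood [10]. With the weights (2), the pilot need only converge at a logarithmic rate.

For nondiagonal $S=S_i$, put $\sigma^2=\lambda_{\min}(S)/2$ and $A=I-\sigma^2S^{-1}$. A *sweep* updates a vector $z$ in two steps.

1. Draw $W\sim\mathcal N(Az,\sigma^2A)$.
2. Draw the new $z_j$ independently from $\mathcal N(W_j,\sigma^2)$, truncated to the $j$th side of $B_i$.

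This is a two-block Gibbs sampler, an instance of the proximal sampler [16]. After one factorization of $S$, a sweep costs $O(d^2)$ operations, counting univariate draws at unit cost.

Generate $M$ residuals per observation, each by applying $T$ sweeps to an independent Dunn–Smyth residual. Let $\hat\ell^M$ be defined by (2) and (3) using these residuals alone.

**Theorem 3.** *Under the assumptions of Theorem 2, put $a=x+\ln(NK)$. Suppose that each pilot $S_i$ is independent of $y_i$ and satisfies $\|S_i-R_0\|_F\le c/a$. There are integers*

$$M\le C(K+a),\qquad T\le C(a+\ln d),$$

*and a coupling of $\hat\ell^M$ with $\hat\ell$, such that the following statements hold with probability at least $1-2e^{-x}$.*

*(a) We have $\hat\ell^M\le\hat\ell$ everywhere. The two functions and their weights coincide whenever $\|R-R_0\|\le c/(d+a)$.*

*(b) Every maximizer of $\hat\ell^M$ on $\mathcal R$ satisfies (8).*

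*(c) If also $N\ge C(p+x)(d+a)^2$, then $\hat\ell^M$ and $\hat\ell$ have the same maximizers on $\mathcal R$, and these satisfy (9).*

The proof is in Appendix A.5. If the pilots meet the accuracy requirement only with high probability, their failure probability is added to $2e^{-x}$. To see this, replace each failing pilot by $R_0$ in the analysis.

Independence is arranged by splitting the observations into halves and computing the pilot for each half from the other. All $N$ observations still enter $\hat\ell^M$. For example, dichotomize the responses at the cut points of Condition 2, and estimate each correlation in $[-1+1/\kappa,1-1/\kappa]$ by matching the average product of the two indicators. By (A.2) and Hoeffding's inequality, this gives

$$\|S_i-R_0\|_F\le Cd\sqrt{(x+\ln d)/N}$$

for all $i$, with probability at least $1-e^{-x}$. Thus $N\ge Cd^2a^2(x+\ln d)$ suffices for the pilots in any model. For fixed $d$ and $K$, taking $x=\ln N$ shows that Corollary 2 holds with $O(\ln N)$ residuals per observation.

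## 3. Application to covariance modeling methods

### 3.1. Application to graphical models

Let $\Theta=R^{-1}$. By (4), the stationarity equation for $\hat\ell(\Theta^{-1})-N\lambda\|\Theta\|_1/2$ over positive definite matrices is

$$0\in\Theta^{-1}-\frac1N\sum_i\sum_kw_{ik}(\Theta^{-1})\,\zeta_i^k(\zeta_i^k)^\top-\lambda\,\partial\|\Theta\|_1.$$

As in [23], this is the graphical lasso equation with a weighted sample covariance matrix. That matrix is now continuous in $\Theta$ and unbiased for the exact E-step. By (5), Algorithm 1 with the graphical lasso never decreases the penalized objective.

Theorem 2 applies to the constrained form of the problem. Let $\mathcal R$ consist of the correlation matrices with eigenvalues in $[1/\kappa,\kappa]$ whose graphs have at most $s$ edges. Their inverses lie in a union of at most $d^{2s}$ subspaces of dimension $d+s$. Inversion is $\kappa^2$-Lipschitz in both directions, so an $\eta$-separated subset of $\mathcal R_r$ has at most $d^{2s}(3\kappa^4r/\eta)^{d+s}$ points. Condition 3 therefore holds with $p\le C(d+s\ln d)$. Under the other assumptions of Theorem 2,

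$$\|\hat R-R_0\|_F^2+\|\hat R^{-1}-R_0^{-1}\|_F^2\le C\,\frac{d+s\ln d+x}{N}$$

with probability at least $1-e^{-x}$, already for $K=1$.

### 3.2. Application to factor analysis

Let $R=\Lambda\Lambda^\top+\Psi$, with $q$ factors and $\Psi$ diagonal and nonnegative. By (4), the score equations are those of Gaussian factor analysis applied to the weighted covariance matrix in Algorithm 1.

For correlation matrices with eigenvalues in $[1/\kappa,\kappa]$, we have $\|\Lambda\|_F\le\sqrt d$, and $R$ is a $2\sqrt\kappa$-Lipschitz function of $\Lambda$. An $\eta$-separated subset of the model therefore has at most $(1+C\sqrt d/\eta)^{dq}$ points. Since $r\ge N^{-1/2}$, Condition 3 holds with $p\le Cdq\ln(dN)$. Under the other assumptions of Theorem 2, the squared Frobenius error is of order $dq\ln(dN)/N$ with $K=1$. The loadings need not be identifiable.

## 4. Discussion

The weighted score identity of [23] can be made exactly unbiased while keeping fixed residuals, nonnegative continuous weights and a monotone Gaussian fitting step. The parameter $K$ then controls only the variance.

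The results have several limits. Exact evaluation through Theorem 1(d) needs a bounded density ratio and can take exponential time in $d$. The polynomial cost in Theorem 3 needs a pilot, and it reproduces the exact objective only with high probability and near $R_0$. Theorems 2 and 3 and Corollary 2 assume known margins. The statistical guarantees concern global maximizers, or points that score at least as well as $R_0$. We have proved that Algorithm 1 is monotone, but not that it reaches such a point. We have not studied numerical performance.

## Appendix A. Proofs

### Appendix A.1. Proof of Lemma 1

We suppress $i$ and use the marking, mapping and Mecke theorems for Poisson processes [13, Chapters 4 and 5].

The points $(\zeta^k,\Gamma_k)$ form a Poisson process of intensity $\pi(z;S)\,dz\,d\gamma$. Put $\xi_k=\Gamma_k\pi(\zeta^k;S)$. The points $(\zeta^k,\xi_k)$ then form a Poisson process of Lebesgue intensity on $B\times(0,\infty)$, and

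$$u_k(R)=\ln\phi_d(\zeta^k;R)-\ln\xi_k.$$

This description does not involve $S$. The expected number of $k$ with $\sup_{\mathcal K}u_k>u$ is

$$e^{-u}\int_B\sup_{R\in\mathcal K}\phi_d(z;R)\,dz<\infty.$$

A countable exhaustion in $\mathcal K$ and $u$ proves (i). In particular, $t\mapsto\sum_k(u_k-t)_+$ is finite and continuous, and it decreases strictly from infinity until it reaches zero. The threshold therefore exists and is unique.

For fixed $R$, put $u_k'=u_k(R)-\ln L(R)$. The points $(\zeta^k,u_k')$ have the product intensity $\pi(z;R)\,dz\,e^{-u}du$. Thus the $u_k'$ form a Poisson process of intensity $e^{-u}du$, and the residuals are independent marks with density $\pi(\cdot;R)$.

A set of $n$ points $u_1',\ldots,u_n'$ carries the positive weights exactly when each of them exceeds $\tau=(\sum_{k\le n}u_k'-K)/n$ and no other point does. By the multivariate Mecke formula, these points in random order have density

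$$\frac1{n!}\exp\Big(-\sum_{k\le n}u_k'\Big)\exp(-e^{-\tau})$$

on the region where all of them exceed $\tau$. Substitute $u_k'=\tau+Kw_k$. The Jacobian with respect to $(\tau,w_1,\ldots,w_{n-1})$ is $nK^{n-1}$, so the density becomes

$$\frac{e^{-K}K^{n-1}}{(n-1)!}\ \times\ (n-1)!\ \times\ \frac{e^{-n\tau}\exp(-e^{-\tau})}{(n-1)!}.$$

The three factors are the Poisson probability of $n-1$, the uniform density on the simplex, and the density of $-\ln G$ for $G\sim\mathrm{Gamma}(n,1)$. This proves (ii).

Given $n$, the mean of $\sum_kw_k^2$ is $2/(n+1)$. Hence

$$\mathrm E\sum_kw_k^2=2\int_0^1ve^{-K(1-v)}\,dv=v_K.$$

By (ii), the weights are distributed as the spacings that a Poisson process of rate $K$ makes in $[0,1]$. If $J(v)$ is the length of the spacing containing $v$, then $K\sum_kw_k^2=\int_0^1KJ(v)\,dv$. Each $KJ(v)$ is stochastically at most a $\mathrm{Gamma}(2,1)$ variable. Jensen's inequality gives the moment bound in (iii).

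Finally, let $K\ge1$. Then $\mathrm E(G/K)\le2$. Also $\mathrm E(G^{-1/2}\mid n)\le2n^{-1/2}$ and $\mathrm E(1/n)\le1/K$, so $\mathrm E(K/G)^{1/2}\le2$. Both $\ln(G/K)$ and $K\sum_kw_k^2$ thus have exponential tails with absolute constants. By (7), the error is a centered linear combination of them, which proves the last claim. □

### Appendix A.2. Proof of Proposition 1

At $\rho=1/2$, one block contributes

$$\frac23+\frac{20}9z_1z_2-\frac89(z_1^2+z_2^2)$$

to the Gaussian score. The coordinates of a Dunn–Smyth residual are independent half-normal variables with signs fixed by the data. The mean contribution is therefore $-10/9+40/(9\pi)$ for a concordant pair and $-10/9-40/(9\pi)$ for a discordant pair.

The exact cell probabilities are $1/4\pm\arcsin(\rho)/(2\pi)$. Their logarithmic derivatives at $\rho=1/2$ are $\sqrt3/\pi$ and $-2\sqrt3/\pi$. In both cases the exact value exceeds the residual mean by more than $0.24$.

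The $d/2$ contributions are independent and uniformly subexponential. By Bernstein's inequality, their sum exceeds its mean by $0.02d$ with probability at most $e^{-cd}$. Outside this event, $s_\rho(\zeta_i^k)\le\partial\ell_i/\partial\rho-d/10$. A union bound over $i$ and $k$, followed by averaging with the weights, proves the result. □

### Appendix A.3. Proof of Theorem 2

By Lemma 1(i), applied given the data, we may take $S_i=I$. Write $\mathrm E_R$ for expectation when the latent vectors have covariance $R$, the cut points being held fixed.

We use two standard Gaussian facts. Let $R$ and $R'$ have eigenvalues in $[1/(2\kappa),2\kappa]$, and let $Z\sim\mathcal N(0,R)$. First, the score in a symmetric direction $H$,

$$s_H(Z;R)=\tfrac12\big\{Z^\top R^{-1}HR^{-1}Z-\mathrm{tr}(R^{-1}H)\big\},$$

has $L^q$ norm at most $Cq\|H\|_F$ for $q\ge1$. Second,

$$\mathrm E\left\{\frac{\phi_d(Z;R')}{\phi_d(Z;R)}\right\}^{s}\le2\qquad\text{if }\max(1,|s|)\,\|R-R'\|_F\le c. \tag{A.1}$$

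Both follow by diagonalizing the quadratic form and using the moment generating function of $\chi_1^2$.

Let $h_i^2(R,R')$ be the squared Hellinger distance between the two distributions of $y_i$, defined as one minus their affinity.

**Lemma 2.** *Under Conditions 1 and 2, $h_i^2(R,R_0)\ge c\min(1,\|R-R_0\|_F^2)$ for all $R\in\mathcal R$.*

*Proof.* Condition 2 gives cut points $\tau_j$ with $|\tau_j|\le C$ such that $X_j=\mathbf 1_{Z_j>\tau_j}-\Phi(-\tau_j)$ is a function of $y_{ij}$. Put $H=R-R_0$, which has zero diagonal, and $U=X^\top HX$.

If $Z_j$ and $Z_l$ have correlation $\rho$, Plackett's identity [21] says that $\partial\,\mathrm E(X_jX_l)/\partial\rho$ is their joint density at $(\tau_j,\tau_l)$. Hence

$$\partial\,\mathrm E(X_jX_l)/\partial\rho\ge c\qquad\text{for }|\rho|\le1-1/\kappa. \tag{A.2}$$

All off-diagonal entries of matrices in $\mathcal R$ lie in this range. Therefore $\delta=\mathrm E_RU-\mathrm E_{R_0}U\ge c\|H\|_F^2$.

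To bound the variance under either matrix, split the latent vector as in [1]. Write $Z=W+\kappa^{-1/2}Z'$, where $Z'$ is standard normal and $W$ is an independent Gaussian vector with covariance at most $\kappa I$. Given $W$, the $X_j$ are independent and bounded. Their conditional means $\mu_j(W_j)$ are centered and $C$-Lipschitz. The Gaussian Poincaré inequality gives

$$\mathrm E\|H\mu\|^2\le C\|H\|_F^2,\qquad\mathrm{var}(\mu^\top H\mu)\le C\,\mathrm E\|H\mu\|^2.$$

Moreover, $\mathrm E(U\mid W)=\mu^\top H\mu$ and $\mathrm{var}(U\mid W)\le C(\|H\mu\|^2+\|H\|_F^2)$. Thus $\mathrm{var}(U)\le C\|H\|_F^2$.

Center $U$ at the midpoint of its two means. The Cauchy–Schwarz inequality gives

$$\delta^2\le4h_i^2(R,R_0)\big\{\mathrm{var}_R(U)+\mathrm{var}_{R_0}(U)+\delta^2/2\big\},$$

and the lemma follows. □

Fix a small constant $r_*\in(0,1]$, and put $D_i=\hat\ell_i-\ell_i$.

**Lemma 3.** *Let $R$ and $R+H$ be symmetric matrices within Frobenius distance $r_*$ of $R_0$. Under $R_0$, for $f_i\in\{\ell_i,\hat\ell_i,D_i\}$ and $q\ge1$,*

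$$\|f_i(R+H)-f_i(R)\|_q\le Cq\|H\|_F,\qquad\|D_i(R+H)-D_i(R)\|_4\le C\|H\|_F/\sqrt K.$$

*Proof.* Fix $R'$ on the segment from $R$ to $R+H$, and let a dot denote the derivative at $R'$ in direction $H$. Then

$$\dot{\hat\ell}_i=\sum_kw_{ik}(R')\,s_H(\zeta_i^k;R'),\qquad\dot\ell_i=\mathrm E_{R'}\{s_H(Z;R')\mid y_i\}.$$

First generate $y_i$ under $R'$. By Lemma 1(ii), the randomly ordered positive weights are independent of $y_i$. Given these weights, each corresponding residual is marginally $\mathcal N(0,R')$. Jensen's inequality gives $\|\dot f_i\|_q\le Cq\|H\|_F$.

Given $y_i$ and the weights, $\dot D_i$ is a weighted sum of independent centered variables. The Marcinkiewicz–Zygmund inequality and Lemma 1(iii) give

$$\mathrm E_{R'}\dot D_i^{\,8}\le C\,\mathrm E\Big(\sum_kw_{ik}^2\Big)^4\|H\|_F^8\le CK^{-4}\|H\|_F^8.$$

We now change the distribution of $y_i$. The ratio $L_i(R_0)/L_i(R')$ is the conditional mean, under $R'$, of $\phi_d(Z;R_0)/\phi_d(Z;R')$. By Jensen's inequality and (A.1), its second moment is at most 2. Hence every nonnegative function $Y$ of $y_i$ and its simulation satisfies

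$$\mathrm E_{R_0}Y\le(2\,\mathrm E_{R'}Y^2)^{1/2}. \tag{A.3}$$

Apply this to $|\dot f_i|^q$ and $\dot D_i^{\,4}$, and integrate along the segment using Minkowski's inequality. □

*Step 1: local uniform bounds.* Let $Y_i$ be a centered increment of $f_i$ as in Lemma 3. Put $\nu=K^{-1/2}$ if $f_i=D_i$, and $\nu=1$ otherwise. For $|s|\,\|H\|_F\le c$,

$$\mathrm E\,e^{sY_i}\le1+\tfrac12s^2(\mathrm E\,Y_i^4)^{1/2}\big(\mathrm E\,e^{2|sY_i|}\big)^{1/2}\le\exp(Cs^2\nu^2\|H\|_F^2).$$

Thus $|\sum_iY_i|\le C\|H\|_F(\nu\sqrt{Nx}+x)$ with probability at least $1-2e^{-x}$.

Let $X_f(R)$ be the centered version of $\sum_i\{f_i(R)-f_i(R_0)\}$, and let $N^{-1/2}\le r\le r_*$. Take nets of $\mathcal R_r$ at scales $2^{-j}r$, starting from $\{R_0\}$ at $j=0$. Join each net point to a nearest point of the preceding net. By Condition 3, level $j$ has at most $e^{Cpj}$ links, each of length at most $2^{1-j}r$. Apply the preceding bound to these links with $x+C'pj$ in place of $x$, for a large constant $C'$, and sum over levels. Since $X_f$ is continuous, with probability at least $1-e^{-x}$,

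$$\sup_{R\in\mathcal R_r}|X_f(R)|\le Cr\big\{\nu\sqrt{N(p+x)}+p+x\big\}. \tag{A.4}$$

*Step 2: matrices near $R_0$.* Let $f$ be $\ell$ or $\hat\ell$. By Theorem 1(b), the mean of $f(R)-f(R_0)$ is minus a sum of Kullback–Leibler divergences. Each divergence is at least $2h_i^2(R,R_0)$. Lemma 2 therefore bounds this mean by $-cN\|R-R_0\|_F^2$ on $\mathcal R_{r_*}$.

Put $r_0=C_1\{(p+x)/N\}^{1/2}$ with $C_1$ large. The assumption on $N$ ensures $r_0\le r_*$. Let $r_j=\min(2^jr_0,r_*)$. For each $j\ge1$ with $r_{j-1}<r_*$, apply (A.4) at radius $r_j$ with $x+j$ in place of $x$.

Since $p+x+j\le4Nr_j^2/C_1^2$, the fluctuation is at most $CNr_j^2/C_1$. On $\mathcal R_{r_j}\setminus\mathcal R_{r_{j-1}}$, the mean is at most $-cNr_j^2/4$. For large $C_1$, it follows that $f(R)<f(R_0)$ throughout $\mathcal R_{r_*}\setminus\mathcal R_{r_0}$, with probability at least $1-e^{-x}$.

*Step 3: matrices far from $R_0$.* We adapt the Hellinger bracketing argument for likelihood ratios [25]. Take an $\eta$-net of $\mathcal R$ with $\eta=c_0/d$ and $c_0$ small. Since $\mathcal R$ has diameter at most $\kappa\sqrt d$, the net can be chosen with at most $e^{Cp\ln d}$ points.

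Suppose that $\|R-R_0\|_F>r_*$. Let $R^\circ$ be a net point within $\eta$ of $R$, and put $R^+=(1+\kappa\eta)R^\circ$. Then $R\preceq R^+$ and $\det R^+\le e^{Cd\eta}\det R$. Therefore $\phi_d(z;R)\le e^{Cd\eta}\phi_d(z;R^+)$ for all $z$. By (6),

$$\hat\ell(R)\le\hat\ell(R^+)+CNd\eta, \tag{A.5}$$

and the same inequality holds for $\ell$.

The Hellinger distance between $\mathcal N(0,R^\circ)$ and $\mathcal N(0,R^+)$ is at most $C\sqrt d\,\eta$, and discretization cannot increase it. By Lemma 2 and the triangle inequality, $h_i^2(R^+,R_0)\ge c_1$ for all sufficiently small $c_0$, where $c_1>0$ does not depend on $c_0$. Jensen's inequality then gives

$$\mathrm E\{L_i(R^+)/L_i(R_0)\}^s\le e^{-2sc_1},\qquad0<s\le\tfrac12.$$

By Lemma 1(iii) and the Cauchy–Schwarz inequality, for small $s$,

$$\mathrm E\big[\exp\{sD_i(R^+)-sD_i(R_0)\}\mid y_i\big]\le e^{Cs^2}.$$

Fix $s>0$ so small that the product of these two bounds is at most $e^{-sc_1}$. Markov's inequality gives

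$$\Pr\{\hat\ell(R^+)-\hat\ell(R_0)\ge-Nc_1/2\}\le e^{-Nsc_1/2}.$$

Choose $c_0$ so that the last term of (A.5) is at most $Nc_1/4$, and take a union bound over the net. Since $N\ge C(p\ln d+x)$, we have $\hat\ell(R)<\hat\ell(R_0)$ throughout $\mathcal R\setminus\mathcal R_{r_*}$ with probability at least $1-e^{-x}$. The same argument applies to $\ell$.

*Step 4: conclusion.* Steps 2 and 3 prove (8). They also place $\hat R$ and any maximizer $R_{\rm ML}$ of $\ell$ in $\mathcal R_{r_0}$. Since $\hat\ell(\hat R)\ge\hat\ell(R_{\rm ML})$ and each $D_i$ is centered,

$$\ell(R_{\rm ML})-\ell(\hat R)\le\sum_i\{D_i(\hat R)-D_i(R_{\rm ML})\}\le2\sup_{R\in\mathcal R_{r_0}}|X_D(R)|.$$

Now (A.4) with $\nu=K^{-1/2}$ gives (9). The total failure probability is at most $5e^{-x}$. Replacing $x$ by $x+\ln5$ changes only the constants. □

### Appendix A.4. Proof of Corollary 2

Theorem 2, applied given the covariates with $p=d^2$, shows that $R_{\hat\theta}\to R_0$ in probability. Compactness and injectivity give consistency of $\hat\theta$.

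We apply Theorem 5.23 of [24] to $m_\theta=\hat\ell_1(R_\theta)-\hat\ell_1(R_0)$. That theorem requires $m_\theta$ to be almost surely differentiable at $\theta_0$ and locally Lipschitz with a square integrable constant. It also requires $\mathrm E\,m_\theta$ to have a second order expansion at its maximum $\theta_0$, with nonsingular Hessian $V$. A consistent maximizer is then asymptotically normal with covariance $V^{-1}\mathrm E(\dot m_{\theta_0}\dot m_{\theta_0}^\top)V^{-1}$.

Differentiability is Theorem 1(a). For the Lipschitz condition, put $F(\Theta)=\hat\ell_1(\Theta^{-1})-\frac12\ln\det\Theta$ and $\Theta_0=R_0^{-1}$. By (6), $F$ is nonincreasing in the order $\preceq$. If $\|\Theta-\Theta_0\|\le\epsilon$, then (5) for one observation gives

$$\frac\epsilon2\sum_kw_{1k}(\Theta^{-1})\|\zeta_1^k\|^2\le F(\Theta-\epsilon I)-F(\Theta)\le F(\Theta_0-2\epsilon I)-F(\Theta_0+\epsilon I).$$

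For small $\epsilon$, the right side is square integrable by Lemma 3. With (4), this bounds the gradient of $m_\theta$ uniformly near $\theta_0$.

By Theorem 1(b), $\mathrm E\,m_\theta=\mathrm E\{\ell_1(R_\theta)-\ell_1(R_0)\}$. The Hessian of $\ell_1(R_\theta)$ is the conditional mean of $\partial s_\theta/\partial\theta$ plus the conditional variance of $s_\theta$. It is continuous in $\theta$, and by (A.3) it is bounded in $L^2$ near $\theta_0$. Taylor's formula and uniform integrability give the required expansion.

At $\theta_0$, the mean conditional variance of $s_\theta$ is $\mathcal J-\mathcal I$. Hence $V=-\mathcal J+(\mathcal J-\mathcal I)=-\mathcal I$. Lemma 2 and this expansion give $\mathcal I\succeq c\mathcal J$, and $\mathcal J$ is positive definite. Finally, Theorem 1(b) gives

$$\mathrm E(\dot m_{\theta_0}\dot m_{\theta_0}^\top)=\mathcal I+v_K(\mathcal J-\mathcal I).$$

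This proves the limit. The bound on its covariance follows from $\mathcal J\preceq C\mathcal I$ and $v_K\le2/K$. □

### Appendix A.5. Proof of Theorem 3

*Step 1: truncation.* First let the residuals be exact draws from $\pi_i(\cdot;S_i)$. Fix $i$, condition on $S=S_i$, and suppress the index. With $C_2$ a large constant, put

$$q=C_2a,\qquad g=2(K+q),\qquad b=12\kappa(d+q),\qquad\rho(z)=\frac{\pi(z;R_0)}{\pi(z;S)}.$$

Apply Lemma 1(ii) at $R_0$. Since $\mathrm E\,e^{G/2}=2e^K$, we have $\Pr(G>g)\le2e^{-q}$. For $Z\sim\mathcal N(0,R_0)$,

$$\mathrm E\,e^{s\|Z\|^2}\le e^{2sd},\qquad0\le s\le1/(4\kappa). \tag{A.6}$$

It follows that every residual with positive weight at $R_0$ has $\|\zeta^k\|^2\le b$, except with probability at most $(K+1)e^{-q}$. Suppose that this event and $G\le g$ both occur.

If $\|R-R_0\|\le c/(d+a)$ with $c$ small, then $\|R^{-1}-R_0^{-1}\|\le1/b$. Apart from a shift common to all $k$, the values $u_k(R)$ and $u_k(R_0)$ then differ by at most $\|\zeta^k\|^2/(2b)$. After removing that shift, the values with positive weight at $R_0$ fall by at most $1/2$, so the threshold also falls by at most $1/2$. Since $u_k(R_0)-t(R_0)=\ln\{G\rho(\zeta^k)/\Gamma_k\}$, a residual with positive weight at any such $R$ must satisfy

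$$\Gamma_k<V(\zeta^k),\qquad V(z)=2g\,\rho(z)\,e^{\|z\|^2/(2b)}.$$

Put $m=2e^2g$. Averaged over $y_i$, the expected number of $k$ with $m<\Gamma_k<V(\zeta^k)$ is

$$\mathrm E\{V(\zeta^1)-m\}_+\le m^{-q}\,\mathrm E\,V(\zeta^1)^{q+1}=2g\,e^{-2q}\,\mathrm E_{R_0}\Big\{\rho(Z)^qe^{(q+1)\|Z\|^2/(2b)}\Big\}, \tag{A.7}$$

where $Z$ is the latent vector generating $y_i$. Here

$$\rho(Z)=\frac{\phi_d(Z;R_0)}{\phi_d(Z;S)}\times\frac{L_i(S)}{L_i(R_0)}.$$

The second factor is the conditional mean of the reciprocal of the first. By (A.1), Jensen's inequality and $\|S-R_0\|_F\le c/a$, each factor has moment of order $3q$ at most 2. By (A.6), the exponential factor in (A.7) has third moment at most $e^{q}$. Hölder's inequality bounds (A.7) by $4ge^{-q}$.

Take $M=\lceil3m\rceil$. The Poisson tail bound gives $\Pr(\Gamma_M\le m)\le e^{-q}$. Outside an event of probability at most $C(K+q)e^{-q}$, no index above $M$ therefore has positive weight anywhere in the stated ball. For large $C_2$, the union over $i$ has probability at most $e^{-x}/2$.

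Truncation restricts the maximum in (6), so $\hat\ell^M\le\hat\ell$ everywhere. This proves (a) for exact residuals.

*Step 2: sweeps.* Write $Z=W+\sigma Z'$, with $W\sim\mathcal N(0,S-\sigma^2I)$ and $Z'$ an independent standard normal vector. The two steps of a sweep are the two conditional distributions of $(W,Z)$ given $Z\in B_i$. A sweep therefore preserves $\pi_i(\cdot;S)$.

Each quantile of $\mathcal N(w,\sigma^2)$ truncated to a fixed interval is nondecreasing in $w$, by the monotone likelihood ratio property. The same quantile minus $w$ is nonincreasing in $w$, because it is a quantile of $\mathcal N(0,\sigma^2)$ truncated to an interval moving left. The quantile is thus 1-Lipschitz in $w$. With common normal and uniform draws, a sweep contracts Euclidean distances by the factor $\|A\|\le1-c$.

Couple in this way a chain started at a Dunn–Smyth residual $z_0$ and a stationary chain started at $Z_0$. The coordinates of $z_0$ are marginally standard normal, so $\mathrm E\|z_0\|\le\sqrt d$. By (A.3) with $R'=S$, we have $\mathrm E\|Z_0\|\le C\sqrt d$.

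The total variation distance between $\mathcal N(Az,\sigma^2A)$ and $\mathcal N(Az',\sigma^2A)$ is at most $\|z-z'\|/\sigma$. Using this in the last sweep, the mean total variation error after $T$ sweeps is at most $C\sqrt d\,(1-c)^{T-1}$. For some $T\le C(a+\ln d)$, all $NM$ generated residuals can therefore be coupled, given the data, to equal independent exact residuals, except with probability $e^{-x}/2$. This proves (a).

*Step 3: maximizers.* Work also on the event of Theorem 2. If $\tilde R$ maximizes $\hat\ell^M$ on $\mathcal R$, then

$$\hat\ell(\tilde R)\ge\hat\ell^M(\tilde R)\ge\hat\ell^M(R_0)=\hat\ell(R_0).$$

Thus (8) applies to $\tilde R$, which proves (b).

Under the additional assumption in (c), inequality (8) places every maximizer of $\hat\ell$ in the ball where the two functions agree. Since $\hat\ell^M\le\hat\ell$ everywhere, they have the same maximum and the same maximizers. □
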